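# What Does a Polytree Save? Two Levels of Nested i.i.d. Loops

Claude

*Autonomous unpublished manuscript*

### Tight bounds for approximating expected runtimes of Boolean rejection samplers

**Abstract.** Inference in Bayesian networks is tractable on polytrees. Batz, Kaminski, Katoen, and Matheja gave proof rules for the expected runtime of i.i.d. loops and asked whether probabilistic programs have similar tractable subclasses.

We determine the effect of polytree structure on Boolean single-assignment programs whose loops are i.i.d. and terminate almost surely from every state. For each fixed $k\ge1$, approximating expected runtimes at loop depth $k$ on arbitrary dependency graphs is polynomial-time equivalent to doing so at depth $k+2$ on polytrees. The equivalence holds at every precision, and the offset two is optimal unless the polynomial hierarchy collapses. On polytrees built from fair coins and two-input gates, approximation is NP-hard at depth two and PSPACE-hard at unbounded depth. The exact value can be exponentially long already at depth one.

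## 1 Introduction

*Rejection loops* repeat a random experiment until its outcome passes a test. If no data is carried between iterations, then the iterations are independent and identically distributed (i.i.d.). Batz et al. [2] showed that the expected runtime (ERT) of such a loop has a closed form that requires no invariant. They applied this rule to the Bayesian Network Language (BNL), whose programs are sequences of sampling blocks and unnested rejection loops. Their analysis takes exponential time and space in the worst case.

*Nested loops* lie outside the grammar of BNL, but the proof rules of [2] apply to them as well. They arise when one rejection sampler calls another, for instance in models of agents that reason about each other [15, 18].

*Polytrees* are directed graphs without undirected cycles. They form the classical tractable class of Bayesian networks (BNs) [13], and the conclusion of [2] asks for analogous classes of programs. Every BNL program has a dependency graph, which for a translated BN is the network itself. We therefore study the following question:

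> How much easier is it to compute the ERT of a program with i.i.d. loops if its dependency graph is a polytree?

Throughout, variables are Boolean, each is assigned in a single block, and every loop terminates almost surely from every state (Definition 1).

As an example, consider the BNL program $C_n$ below. Here `flip(p)` is a fresh coin of bias $p$, and `for` abbreviates straight-line code.

```
for i = 1..n:  x_i := flip(1/2)
repeat {
    z_0 := flip(1/2)
    for i = 1..n:  z_i := x_i ⊕ (z_{i-1} ∧ flip(1/2))
} until (z_n)
```

Its dependency graph is a polytree, yet its ERT is a fraction with $\Omega(2^n)$ digits (Theorem 1). Polytrees thus do not make exact ERTs feasible, and we turn to approximation. Table 1 shows our results.

| Loop depth | Polytrees of in-degree 2, or any fixed treewidth $\ge2$ | Arbitrary graphs |
|---|---|---|
| $1$ | polynomial time | $\Sigma_2^p$ |
| $2$ | NP | $\Sigma_3^p$ |
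| fixed $k\ge2$ | $\Sigma_{k-1}^p$ | $\Sigma_{k+1}^p$ |
| unbounded | PSPACE | PSPACE |

**Table 1.** Approximating the ERT within a factor of two. An entry $\Sigma_r^p$, where $\mathrm{NP}=\Sigma_1^p$, means that the problem is $\Sigma_r^p$-hard and solvable in randomized polynomial time with a $\Sigma_r^p$ oracle. An entry PSPACE means that it is PSPACE-hard and solvable in polynomial space.

*Our approach.* We express ERTs by alternating sums and reciprocals, one alternation per level of loops. Bounded treewidth allows us to evaluate the two innermost sums efficiently. Conversely, we show that two nested loops on a polytree can evaluate any 3-CNF formula with exponentially small error, although each input variable occurs in only one gate. Above these two loops, the polytree restriction has no further effect.

*Contributions.*

- We prove that arbitrary programs of fixed depth $k\ge1$ and polytree programs of depth $k+2$ can be translated into each other in polynomial time. The translations preserve the ERT up to a known scaling factor and an exponentially small relative error (Theorem 5).
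- We derive Table 1. In neither direction can the offset two be improved, unless the polynomial hierarchy collapses (Corollaries 1 and 2).
- We translate every Boolean BN with observations of positive probability into a polytree program of depth three that samples its posterior with exponentially small error. No polynomial-time translation achieves depth two at bounded treewidth unless $\mathrm{RP}=\mathrm{NP}$ (Theorem 6).

The translations are tools for proving complexity bounds. The programs they produce have polynomial size but exponentially large ERTs.

*Outline.* Section 2 reviews related work, and Section 3 fixes the language. Sections 4 and 5 give the two directions of the equivalence, which Section 6 combines. Section 7 concludes. Two longer proofs appear in the appendix.

## 2 Related Work

*Expected runtimes.* Our runtime model and the rule for a single i.i.d. loop are those of [2]. Chatterjee et al. [5] prove that approximating ERTs of affine programs is PSPACE-hard. Their loops simulate a Turing machine and thus pass data between iterations. Holtzen et al. [8] obtain PSPACE-hardness of inference from function calls. Our programs have neither feature.

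*Treewidth in probabilistic inference.* The closest positive result is due to Peterseim and Lopuhaä-Zwakenberg [14]. For discrete programs with functions and global conditioning, but without unbounded loops, they compute $b$ digits of the output probability in time $2^{O(w)}\mathrm{poly}(n,b,\log(1/p))$. Here $w$ is the treewidth, $n$ the size, and $p$ the acceptance probability. Our results exclude an extension to two nested i.i.d. loops unless $\mathrm P=\mathrm{NP}$, even for $w=2$.

Park and Darwiche [12] show that polytrees lower the complexity of MAP inference from $\mathrm{NP}^{\mathrm{PP}}$ to NP. Vergari et al. [19] show that fixed powers of structured probabilistic circuits are tractable, whereas building a decomposable circuit for the reciprocal is #P-hard. Our Lemma 3 combines the use of powers with geometric rounding of messages, a technique used by Mauá et al. [11].

*Quantifiers and treewidth.* Quantified Boolean formulas of bounded treewidth are PSPACE-complete [1], but they are tractable for every fixed number of alternations [6]. Rejection loops behave differently, since their complexity grows with each level.

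*Ideas behind the reductions.* Deciding existential statements by conditioning on rare events is standard [7]. From Caprara et al. [4], who study bilevel knapsack problems, we borrow the idea of encoding a graph by small numbers with distinct sums. We use it for clauses, and we implement the weights by rejection loops.

## 3 Programs with Nested i.i.d. Loops

### 3.1 Syntax and Dependency Graphs

We write $\mathrm{Ber}(p)$ for the distribution $p\cdot\langle1\rangle+(1-p)\cdot\langle0\rangle$, where $p$ is a fraction in binary.

**Definition 1 (Programs).** Programs over Boolean variables are generated by

$$
\begin{aligned}
C&\;\longrightarrow\;B_v\;\mid\;C;C\;\mid\;\mathtt{repeat}\,\{C\}\,\mathtt{until}\,(\psi),\\
B_v&\;\longrightarrow\;v:\approx\mathrm{Ber}(p)\;\mid\;\mathtt{if}\,(\varphi)\,\{v:\approx\mathrm{Ber}(p)\}\,\mathtt{else}\,\{B_v\},
\end{aligned}
$$

subject to three conditions:

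1. Each variable $v$ has exactly one *block* $B_v$. Its guards are Boolean formulas over variables whose blocks occur earlier in the text.
2. The exit condition $\psi_L$ of a loop $L$ is a conjunction of literals over variables assigned in its body.
3. Every loop terminates almost surely from every state.

Our algorithms treat the third condition as a promise. The *size* $|C|$ is the length of $C$ in bits, and its *depth* is the maximal nesting depth of loops. Programs of depth one belong to BNL. They include the translations in [2] of Boolean BNs with rational tables and observations of positive probability.

**Definition 2 (Dependency Graph).** The dependency graph of $C$ has an edge $u\to v$ whenever $u$ occurs in a guard of $B_v$. The *width* of $C$ is the treewidth of its moral graph, obtained by joining the parents of each variable and dropping directions.

A *gate* is a block $\mathtt{if}\,(\varphi)\,\{v:\approx\mathrm{Ber}(1)\}\,\mathtt{else}\,\{v:\approx\mathrm{Ber}(0)\}$ in which $\varphi$ has at most two variables. A program is *plain* if every block is a fair coin or a gate and every exit condition is a single literal. We write $v:=\varphi$ for a tree of gates that evaluates $\varphi$ using fresh intermediate variables. The expression $\mathtt{flip}(2^{-a})$ stands for a conjunction of $a$ fresh fair coins.

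We consider three classes of programs of depth at most $k$:

- $\mathsf{All}_k$ contains all of them.
- $\mathsf{Width}^w_k$ contains those of width at most $w$.
- $\mathsf{Tree}_k$ contains the plain ones whose dependency graph is a polytree.

The moral graph of a polytree of in-degree at most two has treewidth at most two. Hence $\mathsf{Tree}_k\subseteq\mathsf{Width}^2_k$.

### 3.2 Expected Runtimes

Each assignment and each guard evaluation takes one unit of time. We write $T(C)$ for the ERT, which is $\mathsf{ert}[\![C]\!](0)$ in the notation of [2].

In a state $\sigma$, let $p_v(\sigma)$ be the probability that $B_v$ assigns the value $\sigma(v)$, and let $c_v(\sigma)$ be the time that $B_v$ takes. Let $Z_L(\sigma)$ be the probability that one execution of the body of $L$ establishes $\psi_L$. A *local factor* is a function $p_v$, a function $c_v$, or the indicator of a literal.

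**Definition 3 (Quotient Sums).** A quotient sum of $C$ is an expression

$$S=\sum_x\frac{F}{\prod_{L\in\mathcal L}Z_L}.\tag{1}$$

Here $x$ ranges over the assignments to a set of variables, $\mathcal L$ is a set of loops, and $F$ is a product of distinct local factors, at most one of which has the form $c_v$. The remaining variables are *free*. The *height* of $S$ is one plus the largest depth of a loop in $\mathcal L$, or one if $\mathcal L$ is empty.

**Lemma 1 (Unfolding).** *Let $C$ have size $n$ and depth $k$.*

1. *For a loop $L$ of depth $h$, the function $Z_L$ is a quotient sum of height $h$.*
2. *$T(C)$ is a sum of at most $n$ positive quotient sums of height at most $k+1$.*
3. *We have $2^{-n}\le Z_L\le1$ and $T(C)\le n2^{n^2}$. Every nonzero term of a quotient sum lies in $[2^{-n},n2^{n^2}]$.*

*Proof.* The body $P$ of a loop $L$ writes each of its variables before reading it. Its iterations are therefore i.i.d., and $Z_L$ depends only on variables preceding $L$. By Condition 3, $Z_L>0$. The loop produces the distribution of $P$ conditioned on $\psi_L$, and Wald's identity gives

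$$T(L)=\frac{1+T(P)}{Z_L},\tag{2}$$

as in [2, Theorem 5]. By structural induction, any subprogram $P$ produces on its own variables the distribution

$$\mu_P=\frac{F_P}{\prod_{L\text{ in }P}Z_L},\qquad F_P=\prod_{v\text{ in }P}p_v\prod_{L\text{ in }P}[\psi_L].$$

For the body $P$ of $L$, summing $[\psi_L]\mu_P$ over the variables of $P$ proves the first claim.

For the second, unfold (2) and $T(P;Q)=T(P)+\sum\mu_P\,T(Q)$. This gives one summand for each block or exit test $s$. It has the form (1), where $x$ consists of the variables preceding $s$ and $\mathcal L$ of the loops that begin before $s$. Its numerator is the cost of $s$ times the factors $p_v$ and $[\psi_L]$ of all blocks and exit tests preceding $s$. The summand is the expected time spent at $s$, so it is positive.

A nonzero product of distinct factors $p_v$ is at least $2^{-n}$. Since $Z_L\le1$, every nonzero term of (1) is at least $2^{-n}$, and hence so is $Z_L$. There are at most $n$ loops, and executing each block and exit test once costs at most $n$. The upper bounds now follow from (1) and (2). ∎

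### 3.3 Exact Values Are Too Long

**Theorem 1 (Size of Closed Forms).** *The program $C_n\in\mathsf{Tree}_1$ from Section 1 has $4n+1$ variables, and*

$$T(C_n)=n+(10n+4)\sum_{j=1}^{2^n}\frac1{2j-1}.$$

*Every expression for this number built from integer literals and $+,-,\cdot,/$ has length $\Omega(2^n)$.*

*Proof.* Fix $x_1,\dots,x_n$, and let $\pi_i$ be the probability of $z_i=1$ in one iteration. Then $\pi_0=1/2$, and $\pi_i$ equals $\pi_{i-1}/2$ or $1-\pi_{i-1}/2$ according to $x_i$. By induction, $\pi_n$ runs exactly once through the odd multiples of $2^{-n-1}$ in $(0,1)$ as $x$ varies. An iteration, including its exit test, costs $5n+2$. Equation (2) yields the formula.

Let $n\ge5$. A prime between $2^n$ and $2^{n+1}$ divides exactly one of the numbers $2j-1$ and does not divide $10n+4$. It therefore divides the reduced denominator of $T(C_n)$. By the prime number theorem, this denominator has $\Omega(2^n)$ bits.

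For a reduced fraction $a/b$, put $h(a/b)=\log_2\max(|a|,b)$. Each of the four operations satisfies $h(u\circ v)\le h(u)+h(v)+1$. So $h$ is at most linear in the length of an expression. ∎

The closed forms for BNL provided by [2, Corollary 1] thus cannot be shortened to arithmetic expressions of polynomial length. The example needs the sampling that precedes the loop. For a translated BN, the ERT has polynomially many bits.

## 4 From Expected Runtimes to Harmonic Sums

For positive numbers, we write $a\approx_\varepsilon a'$ if $|\ln(a/a')|\le\varepsilon$. This relation is preserved by sums and reciprocals. Under products, the errors add.

**Definition 4 (Harmonic Sums).** A harmonic sum of *order* $r$ consists of disjoint tuples $X_1,\dots,X_r$ of Boolean variables, possibly empty, and a positive rational-valued function $H_0$. The function is given by a Boolean circuit that outputs its numerator and denominator. The value of the sum is $H_r$, where

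$$H_j=\sum_{X_j}\frac1{H_{j-1}}\qquad(1\le j\le r).$$

Inputs of the circuit outside the tuples are free. We denote by $\mathsf H_r$ the class of harmonic sums of order $r$ without free variables.

The size $N$ of a harmonic sum is $r$ plus the size of its circuit, counting inputs and outputs. The values of $H_0$ are bounded in terms of the number of output bits, and each summation widens the range by a factor of at most $2^{|X_j|}$. Hence $2^{-N}\le H_j\le2^N$ for all $j$.

The *value* of a program is its ERT. We compare programs and harmonic sums as follows.

**Definition 5 (Reductions).** We write $\mathcal A\preceq\mathcal B$ if a deterministic algorithm, given $A\in\mathcal A$ and $b\ge1$, computes in time polynomial in $|A|+b$ some $B\in\mathcal B$ and a rational $M>0$ with

$$\mathrm{value}(B)\approx_{2^{-b}}M\cdot\mathrm{value}(A).$$

We write $\mathcal A\equiv\mathcal B$ if there are reductions in both directions.

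These reductions compose. They transfer coarse approximations as well as algorithms that compute many digits.

**Lemma 2 (Closure).** *A harmonic sum of order $r$ can be rewritten as one of order $r+1$. The product and the sum of a list of harmonic sums of order $r$ can be rewritten as harmonic sums of order $r$. All three operations take polynomial time.*

*Proof.* To raise the order, write $H_0$ as the sum of $1/(1/H_0)$ over an empty tuple. For a product, rename the bound variables apart, concatenate the tuples level by level, and multiply the innermost functions. Correctness follows by induction on the level. In particular, we may multiply by any positive function given by a circuit.

For a sum, the case $r=0$ is immediate, so let $r\ge1$. A dummy variable in a tuple changes the value by a known factor of $2$ or $1/2$, which we can undo. We may thus assume that all summands use the same tuples. By splitting summands into halves, we may also assume that their number is $2^a$. Let $a$ new variables select among the innermost functions, and add these variables to $X_r$. ∎

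The next lemma is the only place where we exploit bounded width.

**Lemma 3 (The Two Innermost Levels).** *Fix $w$. Given a program of width at most $w$, a quotient sum $S$ of height at most two, values of its free variables, and $b\ge1$ in unary, one can compute in polynomial time a rational $S'$ with $(1-2^{-b})S\le S'\le S$.*

*Proof.* By dynamic programming on a tree decomposition; see Appendix A.1. ∎

**Theorem 2 (Programs as Harmonic Sums).** *For fixed $k\ge1$ and $w$,*

$$\mathsf{All}_k\preceq\mathsf H_{k+1}\qquad\text{and}\qquad\mathsf{Width}^w_k\preceq\mathsf H_{k-1}.$$

*Proof.* Let $n=|C|$, $\varepsilon=2^{-b}(n+1)^{-k-1}$, and $\eta=\varepsilon2^{-n^2-2n}$. We treat the quotient sums $S$ from Lemma 1 by induction on their height $h$. For each, we construct a harmonic sum of order $h$ that approximates $S$ with error $(n+1)^h\varepsilon$ for all values of the free variables.

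First replace the numerator $F$ by $F+\eta$, which is positive. This increases $S$ by at most $\eta2^n2^{n^2}\le\varepsilon S$. By induction and Lemma 2, each $Z_L$ in the denominator has an approximation $H_L$ of order $h-1$. The function $(F+\eta)^{-1}\prod_LH_L$ then has order $h-1$ as well. Summing its reciprocal over $x$ gives a harmonic sum of order $h$. Its error is at most $\varepsilon+n(n+1)^{h-1}\varepsilon\le(n+1)^h\varepsilon$. For $h=1$ the product is empty, so this also covers the base case.

For bounded width, we start the induction differently. We compile the algorithm of Lemma 3 into a circuit whose inputs are the free variables. This gives approximations of order zero and error $\varepsilon$ for $h\le2$. The inductive step then yields order $h-2$ for $h\ge3$.

Finally, we add up the summands of $T(C)$ by Lemma 2. Each of the constantly many levels increases the size polynomially. ∎

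For $k=1$, the second reduction computes $b$ digits of the ERT in polynomial time.

## 5 From Harmonic Sums to Polytrees

### 5.1 Evaluating a Formula with Two Loops

Let $\Phi$ be a 3-CNF formula with variables $x_1,\dots,x_n$ and $m$ clauses, each on three distinct variables. In a polytree, we cannot wire each variable to all clauses containing it and then combine the results. We encode these incidences by weights instead.

The *items* of $\Phi$ are its $2n$ literals and its $m$ clauses. A *violation* is a set consisting of one clause and the negations of its three literals.

**Lemma 4 (Weights).** *One can compute in polynomial time an integer $\Theta=O(n^{10})$ and integer item weights $0<\omega(\cdot)<\Theta$, with $\omega(x_i)<\omega(\neg x_i)$, such that a set of items has total weight $\Theta$ if and only if it is a violation.*

*Proof.* Give $x_i$ the number $2i-1$ and $\neg x_i$ the number $2i$. Put $B=3(2n)^3+1$, $R=B^3$, and $\Theta=(4n+8)R$. Literal number $j$ receives the weight

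$$R+j+Bj^2+B^2j^3,$$

which lies strictly between $R$ and $4R/3$. A clause receives $\Theta$ minus the total weight of the negations of its literals. Thus every violation has weight $\Theta$.

Conversely, consider a set of weight $\Theta$. All literals together weigh less than $\Theta$, and two clauses weigh more than $2\Theta-8R\ge\Theta$. So the set contains exactly one clause. Its literals then have a total weight in $(3R,4R)$, so there are exactly three of them.

The three lowest base-$B$ digits of this total are the first three power sums of the numbers of these literals, because no carries occur. By Newton's identities, the power sums determine the literals. They are therefore the negations of the literals of the clause. ∎

**Theorem 3 (Formula Evaluation on a Polytree).** *Given $\Phi$ and $b$ in unary, one can construct in polynomial time a plain program fragment $Q_\Phi$ of depth two, with inputs $x_1,\dots,x_n$ and a variable $o$, such that:*

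1. *its dependency graph, including the inputs, is a polytree;*
2. *on every input $x$, it ends with $\neg o=\Phi(x)$ with probability at least $1-2^{-b}$.*

*Proof.* Put

$$d=n+m+b+4,\qquad\delta=2^{-2d},\qquad\kappa=\delta^{\Theta+1},\qquad s=2^{-d}\delta^\Theta.$$

The fragment is shown in Figure 1. It has polynomial size because $\Theta$ is polynomially bounded. Its outer loop picks a random set of items, strongly favoring light sets. Its inner loop tests whether the picked clauses and the picked true literals together reach weight $\Theta$.

```
repeat {
    for each variable x_i:
        y_i := flip(δ^ω(x_i))
        g_i := flip(δ^(ω(¬x_i) − ω(x_i)))
    for each clause γ:
        y_γ := flip(δ^ω(γ))
    repeat {
        o := flip(κ^Θ)
        for each variable x_i:
            z_i := ¬y_i ∨ flip(κ^ω(¬x_i)) ∨ (g_i ⊕ (¬x_i ∨ flip(κ^ω(x_i))))
        for each clause γ:
            z_γ := ¬y_γ ∨ flip(κ^ω(γ))
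        e := o ∨ (⋀_i z_i ∧ ⋀_γ z_γ)
    } until (e)
    e' := o ∨ flip(s)
} until (e')
```

**Fig. 1.** The fragment $Q_\Phi$.

The dependency graph consists of the two formula trees of $e$ and $e'$, which share only $o$. It is therefore a polytree. Both loops accept with positive probability in every state.

*Step 1: The picked items.* We say that a clause $\gamma$ is *picked* if $y_\gamma=1$. The literal $x_i$ is picked if $(y_i,g_i)=(1,0)$, and $\neg x_i$ is picked if $(y_i,g_i)=(1,1)$. An item of weight $\omega$ is picked with probability between $\delta^\omega/2$ and $\delta^\omega$, and a clause with probability exactly $\delta^\omega$.

Fix the input $x$. Call the $m$ clauses and the $n$ true literals *available*. These items are picked independently. Let $W$ be the total weight of the picked available items.

If $\Phi(x)$ is false, then some violation is available, and hence

$$\Pr(W\ge\Theta)\ge\delta^\Theta/8.\tag{3}$$

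If $\Phi(x)$ is true, then by Lemma 4 no set of available items has weight exactly $\Theta$. A union bound over the heavier sets gives

$$\Pr(W\ge\Theta)\le2^{n+m}\delta^{\Theta+1}.\tag{4}$$

*Step 2: The inner loop.* Fix also the picks. If $y_i=0$, then $z_i=1$. If $y_i=1$, the probability of $z_i=1$ in one iteration is as follows.

| | $x_i=1$ | $x_i=0$ |
|---|---|---|
| $g_i=0$ | in $[\kappa^{\omega(x_i)},\,2\kappa^{\omega(x_i)}]$ | $1$ |
| $g_i=1$ | in $[1/2,\,1]$ | $\kappa^{\omega(\neg x_i)}$ |

Likewise, $z_\gamma=1$ has probability $\kappa^{\omega(\gamma)}$ if $\gamma$ is picked, and probability $1$ otherwise. These events are independent. So the probability $\pi$ that all of them occur satisfies $2^{-n}\kappa^W\le\pi\le2^n\kappa^W$. The inner loop ends with $o=1$ with probability

$$\frac{\kappa^\Theta}{\kappa^\Theta+(1-\kappa^\Theta)\pi}.$$

This is at least $2^{-n-1}$ if $W\ge\Theta$, and at most $2^{n+1}\kappa$ if $W<\Theta$.

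*Step 3: The outer loop.* Let $q$ be the probability that one iteration of the outer loop yields $o=1$. Combining Step 2 with (3) and (4), we obtain

$$q\ge2^{-n-4}\delta^\Theta\ \text{ if }\Phi(x)\text{ is false},\qquad q\le2^{n+m+2}\delta^{\Theta+1}\ \text{ if }\Phi(x)\text{ is true}.$$

The outer loop ends with $o=1$ with probability $q/(q+s(1-q))$. The denominator is at least $q$ and at least $s$. In the first case, $o=0$ thus has probability at most $s/q\le2^{n+4-d}$. In the second case, $o=1$ has probability at most $q/s\le2^{n+m+2-d}$. Both bounds are at most $2^{-b}$. ∎

### 5.2 One Loop per Reciprocal

A further loop can reweight the two values of $o$, and doing so computes an approximate reciprocal. This requires only one new child of $o$, so the graph remains a polytree.

**Theorem 4 (Harmonic Sums as Programs).** *We have $\mathsf H_r\preceq\mathsf{Tree}_{r+1}$ for $r\ge1$, and $\mathsf H_r\preceq\mathsf{All}_{r-1}$ for $r\ge2$. Both reductions take polynomial time even if $r$ is part of the input.*

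*Proof.* Let the harmonic sum have size $N$. Let $\theta=2^{-t}$ be the largest power of two that is at most $2^{-b}/(8r)$. For $j=1,\dots,r$, we construct a fragment $Q_j$ with inputs $X_{j+1},\dots,X_r$, a literal $\ell_j\in\{o,\neg o\}$, and a power of two $M_j\le1$. Writing $q_j$ for the probability that $\ell_j$ holds after $Q_j$, we ensure for all inputs that

$$q_j\approx_{6j\theta}M_jH_j\qquad\text{and}\qquad M_jH_j\le\theta.\tag{5}$$

Since $6j\theta<\ln2$, the first condition implies that $q_j$ and $M_jH_j$ differ by a factor of at most two.

*Step 1: The innermost sum.* Put $a=N+t$, and let $z$ range over the nonnegative integers with $a+N+t$ bits. The condition $z<2^a/H_0$ holds for exactly $\lceil2^a/H_0\rceil$ values of $z$, which is at most a $\theta$-fraction of all values. Express this condition by a 3-CNF formula $\Phi$ with auxiliary variables for the gates of its circuit. Their values are uniquely determined. Short clauses can be padded by splitting them on an existing variable.

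Let $Y$ consist of $X_1$, the bits of $z$, and the auxiliary variables. For fixed $X_2,\dots,X_r$, let $\#\Phi$ be the number of satisfying assignments to $Y$. Since $2^a/H_0\ge1/\theta$, we have

$$1\le2^aH_1\le\#\Phi\le(1+\theta)2^aH_1\qquad\text{and}\qquad\#\Phi\le\theta2^{|Y|}.$$

The fragment $Q_1$ samples $Y$ with fair coins and then runs $Q_\Phi$ with error at most $\theta2^{-|Y|-1}$. Put $\ell_1=\neg o$ and $M_1=2^{a-|Y|}$. Then $q_1\approx_\theta2^{-|Y|}\#\Phi$, and (5) follows.

*Step 2: The remaining sums.* Put $s_j=\theta2^{-N}M_j$ and $\ell_{j+1}=\neg\ell_j$. The fragment $Q_{j+1}$ is

```
sample X_{j+1} with fair coins
repeat { Q_j;  e_j := ℓ_j ∨ flip(s_j) } until (e_j)
```

For fixed $X_{j+1}$, the loop establishes $\ell_{j+1}$ with probability

$$\frac{s_j(1-q_j)}{q_j+s_j(1-q_j)}=\frac{s_j}{q_j}\cdot\left(\frac1{1-q_j}+\frac{s_j}{q_j}\right)^{-1}.$$

By (5) and $H_j\ge2^{-N}$, we have $q_j\le2\theta$ and $s_j/q_j\le2\theta$. The sum in parentheses therefore lies in $[1,1+6\theta]$. Averaging over $X_{j+1}$ gives

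$$q_{j+1}\approx_{6(j+1)\theta}2^{-|X_{j+1}|}\sum_{X_{j+1}}\frac{s_j}{M_jH_j}=M_{j+1}H_{j+1},\qquad M_{j+1}=\theta2^{-N-|X_{j+1}|}.$$

Each term $s_j/(M_jH_j)$ is at most $\theta$, and so is their average. This establishes (5) for $j+1$. The bit lengths of the constants do not accumulate, so $|Q_r|$ is polynomial in $N+b$.

*Step 3: From a probability to a runtime.* Let $n=|Q_r|$. Let $K$ be the least power of two with $\theta KM_r2^{-N-1}\ge n2^{n^2}+1$, and let $C$ be the program

```
Q_r;  repeat { f := ¬ℓ_r ∨ flip(1/K) } until (f)
```

Every iteration of the last loop takes the same known time $c\ge1$. Hence

$$T(C)=T(Q_r)+c(1-q_r)+cKq_r.$$

By Lemma 1 and $q_r\ge M_r2^{-N-1}$, the first two summands together are at most $\theta$ times the third. As $6r\theta+\theta\le2^{-b}$, we obtain $T(C)\approx_{2^{-b}}cKM_r\cdot H_r$.

Steps 2 and 3 only attach trees at $o$, and all new loops accept with positive probability in every state. The depth is $2+(r-1)$, so $C\in\mathsf{Tree}_{r+1}$. For the second reduction, replace $Q_\Phi$ by loop-free gates that compute $o:=\neg\Phi$. The depth is then $r-1$. ∎

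## 6 Polytrees Save Exactly Two Levels

### 6.1 Expected Runtimes

**Theorem 5 (Two-Level Equivalence).** *For all fixed $k\ge1$ and $w\ge2$,*

$$\mathsf{All}_k\;\equiv\;\mathsf{Tree}_{k+2}\;\equiv\;\mathsf{Width}^w_{k+2}\;\equiv\;\mathsf H_{k+1}.$$

*Moreover, $\mathsf{Tree}_2\equiv\mathsf{Width}^w_2\equiv\mathsf H_1$.*

*Proof.* For $r\ge1$, Theorems 2 and 4 give $\mathsf H_r\preceq\mathsf{Tree}_{r+1}\subseteq\mathsf{Width}^w_{r+1}\preceq\mathsf H_r$. They also give $\mathsf H_{k+1}\preceq\mathsf{All}_k\preceq\mathsf H_{k+1}$. ∎

*Example 1.* For a formula $\Phi$ in $n$ variables, take $H_0=1/(1+[\Phi])$. Then $H_1$ is $2^n$ plus the number of models of $\Phi$. Computing polynomially many digits of the ERT is thus #P-hard on $\mathsf{Tree}_2$. △

**Corollary 1 (Complexity of Approximation).** *There is a constant $c>0$ such that the following holds.*

1. *Fix $r\ge1$ and $w\ge2$. On $\mathsf{Tree}_{r+1}$, on $\mathsf{Width}^w_{r+1}$, and, if $r\ge2$, on $\mathsf{All}_{r-1}$, approximating $T(C)$ within a factor of $2^{|C|^c}$ is $\Sigma_r^p$-hard. A randomized algorithm with a $\Sigma_r^p$ oracle achieves the factor $1+\varepsilon$ in time polynomial in $|C|$ and $1/\varepsilon$.*
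2. *On plain polytree programs of unbounded depth, approximating $T(C)$ within a factor of $2^{|C|^c}$ is PSPACE-hard. For all programs, relative error $2^{-b}$ can be achieved in space polynomial in $|C|+b$.*

*Proof.* Let $D_0$ be a quantifier-free formula, and put $D_j=\exists X_j\,\neg D_{j-1}$. Deciding a sentence $D_r$ is $\Sigma_r^p$-complete for fixed $r$, and PSPACE-complete for unbounded $r$ [16].

Let $u\ge2$ be the length of $D_r$. Put $H_0=2^{2u+2}$ where $D_0$ holds and $H_0=2^{-2u-2}$ elsewhere. Write $a_j=2u+2-|X_1|-\dots-|X_j|$. We claim that $H_j\ge2^{a_j}$ where $D_j$ holds and $H_j\le2^{-a_j}$ elsewhere. This follows by induction. If $D_j$ holds, some term of $H_j$ is at least $2^{a_{j-1}}$. Otherwise, all $2^{|X_j|}$ terms are at most $2^{-a_{j-1}}$.

Thus $H_r\ge2^{u+2}$ if $D_r$ is true, and $H_r\le2^{-u-2}$ if it is false. Theorem 4 with $b=1$ yields a program $C$ and a scaling factor $M$, where $|C|\le u^{1/c}$ for a suitable constant $c$. An estimate of $T(C)/M$ within a factor of $2^u$ exceeds one if and only if $D_r$ is true.

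The upper bounds are proved in Appendix A.2. ∎

**Corollary 2 (Optimality of the Offset).** *Fix $k\ge1$ and $w$. If $\mathsf{All}_k\preceq\mathsf{Width}^w_{k+1}$ or $\mathsf{Tree}_{k+3}\preceq\mathsf{All}_k$, then the polynomial hierarchy collapses.*

*Proof.* By Corollary 1, these reductions imply $\Sigma_{r+1}^p\subseteq\mathrm{BPP}^{\Sigma_r^p}$, for $r=k$ and $r=k+1$ respectively. Then $\Sigma_{r+1}^p$ has polynomial-size circuits with a $\Sigma_r^p$ oracle. The relativized Karp–Lipton theorem [10] collapses the hierarchy to $\Sigma_{r+2}^p$. ∎

### 6.2 Bayesian Networks

The translation in [2] samples the posterior of a BN with one loop and keeps the graph of the network. With two more loops, we can remove all undirected cycles.

**Theorem 6 (Bayesian Networks as Polytree Programs).** *Consider BNs with Boolean nodes, rational tables, and observations of positive probability.*

1. *Given such a BN and $b$ in unary, one can construct in polynomial time a program in $\mathsf{Tree}_3$ whose final distribution on designated variables is within total variation distance $2^{-b}$ of the posterior.*
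2. *Unless $\mathrm{RP}=\mathrm{NP}$, there is no such construction with target $\mathsf{Width}^w_2$, for any fixed $w$, even for distance $1/4$.*

*Proof.* Let the BN have size $n$. Let $F(x)$ be the joint probability of $x$ if $x$ agrees with the observations, and zero otherwise. Put $a=2n+b+1$. As in the proof of Theorem 4, construct a 3-CNF formula $\Phi$ in which each $x$ has exactly $\lceil2^aF(x)\rceil$ satisfying extensions. Let $Y$ be the set of all its variables. We use the program

```
repeat { sample Y with fair coins;  Q_Φ } until (¬o)
```

where $Q_\Phi$ has error at most $2^{-|Y|}$. It outputs $x$ with probability proportional to a number within $2$ of $2^aF(x)$. These deviations sum to at most $2^{n+1}$, whereas $\sum_x2^aF(x)\ge2^{a-n}$. The distance is at most the quotient of these two bounds, which is $2^{-b}$.

For the second claim, we first show how to sample from a program in $\mathsf{Width}^w_2$ in polynomial time with distance at most $1/8$. Process its outermost blocks and loops in order. For a loop $L$, consider the probability that its first $i$ variables end with given values. It is $1/Z_L$ times a quotient sum of height at most two, obtained by adding indicator factors to the sum for $Z_L$. Lemma 3 computes these sums with exponentially small relative error, so we can draw the variables one at a time.

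Now let $\Psi$ be a formula in $m$ variables. Build a BN that draws a uniform assignment and evaluates $\Psi$ by gates. Add a node, observed to be $1$, that equals $1$ with probability $1$ if $\Psi$ holds and with probability $2^{-m-4}$ otherwise. If $\Psi$ is satisfiable, its models have posterior mass at least $16/17$. The assumed translation, followed by our sampler, would find a model with probability at least $16/17-1/4-1/8>1/2$. ∎

## 7 Conclusion

For the Boolean programs of Definition 1, we have determined what polytree structure contributes to the approximation of expected runtimes. At fixed depth, it compensates for exactly two levels of i.i.d. loops, and so does any fixed treewidth of at least two. At bounded width, the restriction of BNL to unnested loops is thus the boundary of efficient approximation, unless $\mathrm P=\mathrm{NP}$.

We leave open the complexity of exact comparison at depth one. For a program in $\mathsf{Tree}_1$, polynomially many digits of the ERT can be computed efficiently, but the exact value may be exponentially long. Our results do not decide whether it can be compared with a given rational number in polynomial time.

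## A Appendix

### A.1 Proof of Lemma 3

Let $n=|C|$, and substitute the given values for the free variables. The loops in $\mathcal L$ have depth one, so their sets of variables are disjoint. Each $Z_L$ is the sum of $F_L$ over the variables of $L$. Rename these bound variables to fresh copies $y$. Then

$$S=\sum_x\frac{F(x)}{Z(x)},\qquad Z(x)=\sum_yG(x,y)>0,$$

where $F$ and $G$ are products of local factors.

*The decomposition.* For fixed $w$, a tree decomposition of the moral graph of width at most $w$ can be found in linear time [3]. Add to each bag the copies of its variables, and keep only variables belonging to $x$ or $y$. The bags have at most $2w+2$ elements, and the variables of each factor lie in a common bag.

Bring the decomposition into the following standard form, with polynomially many nodes. The root and the leaves have empty bags. A node with one child introduces a variable, forgets a variable, or multiplies in one factor whose variables lie in its bag. A node with two children has the same bag as both. Every factor is multiplied in exactly once. Let $\nu$ be the number of nodes.

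*Messages.* Let $F_t$ and $G_t$ be the products of the factors of $F$ and $G$ that are multiplied in at or below node $t$. Fix an assignment $x$ to the $x$-variables occurring at or below $t$. The *message* $m_t(x)$ is the vector obtained by summing $G_t$ over the $y$-variables forgotten at or below $t$. It is indexed by the assignments to the $y$-variables in the bag, so its dimension is bounded by a constant.

At a leaf, the message is $1$. At a node with one child $t'$, we have $m_t=\Lambda m_{t'}$ for a nonnegative matrix $\Lambda$ that depends only on the values of the $x$-variables in the bag. At a node with two children, the message is the entrywise product of theirs. At the root, it is $Z(x)$.

Define $\hat m_t(x)$ by the same recursion, but at each node round every nonzero entry up to an integer power of $1+1/(2\nu)$. Each node contributes at most one rounding factor, so entrywise

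$$m_t\le\hat m_t\le\left(1+\frac1{2\nu}\right)^{\nu}m_t\le2m_t.$$

The nonzero entries of $m_t$ lie in $[2^{-n},2^n]$. Each entry of $\hat m_t$ therefore takes $O(\nu n)$ values, and $\hat m_t$ takes polynomially many.

*The tables.* Let $\beta$ be an assignment to the $x$-variables in the bag of $t$, let $\rho$ be a rounded vector, and let $\alpha$ be a monomial of degree less than $b$ in the entries of a message. Define

$$A_t(\beta,\rho,\alpha)=\sum_{\substack{x\text{ extends }\beta\\ \hat m_t(x)=\rho}}F_t(x)\,\alpha\big(m_t(x)\big).$$

Since the dimension is constant, there are polynomially many entries. We compute them exactly, from the leaves upwards.

Suppose $t$ has one child $t'$, and fix the values of the $x$-variables in the two bags. Then $F_t$ is a known multiple of $F_{t'}$, and $\hat m_t$ is a known function of $\hat m_{t'}$. Moreover, $\alpha(\Lambda m_{t'})$ expands into monomials in $m_{t'}$ of the same degree as $\alpha$. If an $x$-variable is forgotten, we sum over its two values. Thus every entry of $A_t$ is a known linear combination of entries of $A_{t'}$.

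Suppose $t$ has children $t_1$ and $t_2$. Given $\beta$, the parts of $x$ below the two children vary independently, and both $F_t$ and $\alpha(m_t)$ factorize. Hence $A_t(\beta,\rho,\alpha)$ is the sum of

$$A_{t_1}(\beta,\rho_1,\alpha)\cdot A_{t_2}(\beta,\rho_2,\alpha)$$

over all pairs $(\rho_1,\rho_2)$ whose entrywise product rounds to $\rho$.

Let $\Delta\le2^n$ be the product of the denominators occurring in $C$. Every table entry is at most $2^{O(nb)}$ and has a denominator dividing $\Delta^b$. The computation therefore takes polynomial time.

*The reciprocal.* Write $\hat Z(x)$ for the rounded message at the root. For each $\rho$ and each $i<b$, the root table contains the sum of $F(x)Z(x)^i$ over all $x$ with $\hat Z(x)=\rho$. From these sums we compute

$$S'=\sum_x\frac{F(x)}{\hat Z(x)}\sum_{i<b}\left(1-\frac{Z(x)}{\hat Z(x)}\right)^i=\sum_x\frac{F(x)}{Z(x)}\left(1-\left(1-\frac{Z(x)}{\hat Z(x)}\right)^b\right).$$

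Since $0\le1-Z/\hat Z\le1/2$, we obtain $(1-2^{-b})S\le S'\le S$. ∎

### A.2 Proof of the Upper Bounds in Corollary 1

*Fixed depth.* We use approximate counting in its relativized form [9, 17]. For every oracle $A$, a function in $\#\mathrm P^A$ can be approximated within a factor of $1+\varepsilon$, with failure probability at most $\zeta$, by a randomized algorithm with an $\mathrm{NP}^A$ oracle. The running time is polynomial in the input length, $1/\varepsilon$, and $\log(1/\zeta)$.

By Theorem 2, it suffices to approximate a harmonic sum of order $r$ and size $N$. We show by induction that $H_j$ has such an algorithm with a $\Sigma_j^p$ oracle. The function $H_0$ is computed exactly.

For $j\ge1$, run the algorithm for $H_{j-1}$ with error $\varepsilon/3$, in the sense of $\approx$, and with failure probability $\zeta2^{-N-1}$. By a union bound, with probability at least $1-\zeta/2$ a single random string gives correct estimates for all arguments. Draw such a string and treat it as part of the input. The estimates, clamped to $[2^{-N},2^N]$, form a function $\tilde H$ that is computable in deterministic polynomial time with a $\Sigma_{j-1}^p$ oracle.

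Choose the least $a$ with $2^{a-N}\ge3/\varepsilon$. The function $\sum_{X_j}\lceil2^a/\tilde H\rceil$ belongs to $\#\mathrm P^{\Sigma_{j-1}^p}$, and for a correct string it approximates $2^aH_j$ with error $2\varepsilon/3$. Approximate counting with error $\varepsilon/3$ and failure probability $\zeta/2$ completes the step. As $r$ is fixed, the total time is polynomial.

*Unbounded depth.* Let $n=|C|$. Evaluate the quotient sums of Lemma 1 recursively, one term at a time. Round each nonzero term to a fixed-point number with error at most $\varepsilon=2^{-b-1}(n+1)^{-n-1}$. As in the proof of Theorem 2, the error at height $h\le n+1$ is at most $(n+1)^h\varepsilon\le2^{-b-1}$. By the bounds in Lemma 1, polynomially many bits suffice for each term and each partial sum. The recursion has depth at most $n+1$, so it uses polynomial space. ∎
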